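\documentclass[twoside,11pt,leqno]{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\Ji}{J_{\rm inhom}}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\begin{center}
{\Large\sc How large can the holes be when the\\ inhomogeneous $J$--function equals one?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\footnotesize
\noindent{\bf Abstract}\\
We study how slowly the tail $1-F(t)$ of the empty space function of a point process on $\R^d$ can decay when its $J$-function stays away from zero. The $J$-function is taken to be Van Lieshout's ratio of generating functionals, both assumed not to depend on the origin. We show that $-\log(1-F(t))$ is asymptotically at least $d\log^2t/(2\log2)$. If the intensity function exceeds its positive infimum by a fixed amount on a set of positive upper density, the bound improves to an explicit multiple of $t^{d/(d+1)}$. For every intensity function bounded away from zero and infinity, we construct an intensity-reweighted moment stationary process with $J\equiv1$ and large holes. These examples attain the first bound when the intensity is constant, and the exponent of the second otherwise. They also attain the constant of the second bound when the intensity approaches its supremum on arbitrarily large balls.\\[0.1in]
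{\em Keywords \& Phrases:} empty space function, generating functional, hole probability, inhomogeneity, $J$-function, Palm distribution, thinning.\\
{\em Mathematics Subject Classification:} 60D05, 60G55, 62M30.
}
\end{quote}

\section{Introduction}

The gaps in a point pattern can be viewed from a fixed location or from a point of the pattern. The first view leads to the empty space function $F$, the second to the nearest neighbour distance distribution function $G$, and the ratio $J=(1-G)/(1-F)$ compares the two \cite{LB96}. Van Lieshout \cite{L11} extended these statistics to point processes with a varying intensity function $\lambda$ by giving a point at $x$ the weight $1-\bar\lambda/\lambda(x)$, where $\bar\lambda=\inf\lambda>0$. Space time and marked versions were developed in \cite{CL15,CL16}.

For a Poisson process, $J\equiv1$ and $1-F(t)$ is exponentially small in $t^d$. Bedford and Van den Berg \cite{BB97} gave examples on the line of non-Poisson processes with $J\equiv1$, and Baddeley and Silverman \cite{BS84} had earlier found a similar example for the $K$-function. Such examples leave open what $J\equiv1$ does imply. Bounds on $F$ and $G$ are available for locally stable Gibbs processes \cite{SS14}, but we know of no earlier bound on the tail of $F$ that uses only $J$ and the intensity.

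The aim of this paper is to find the best such bound. The answer depends on the inhomogeneity. Among stationary processes with $J\equiv1$, the slowest possible decay is
\[
1-F(t)=\exp\Big[-\Big(\frac{d}{2\log2}+o(1)\Big)\log^2t\Big].
\]
If instead $\lambda$ is bounded and exceeds $\bar\lambda$ by a fixed amount on a set of positive upper density, the slowest decay is of the form $\exp[-\Theta(t^{d/(d+1)})]$. Thus a flat $J$-function says much more about an inhomogeneous process than about a stationary one, although in both cases it allows holes that are far more likely than under the Poisson model. Throughout, $J$ means the ratio of generating functionals in \cite[Thm.~1]{L11}, which we assume not to depend on the origin. We neither assume nor claim convergence of its power series.

The paper is organised as follows. Section~\ref{S:prelim} sets up the notation and Section~\ref{S:stats} recalls the summary statistics. The bounds are proved in Section~\ref{S:bounds}, and the examples are constructed in Section~\ref{S:ex}. The last section lists some questions that remain.

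\section{Preliminaries and notation}
\label{S:prelim}

Let $d\ge1$. We write $B(a,t)$ for a closed ball, $B_t=B(0,t)$, $\ell$ or $|\cdot|$ for Lebesgue measure, and $\#S$ for the cardinality of $S$. Put
\[
\omega=|B_1|,\qquad \alpha=\frac d{d+1}.
\]
A point pattern is identified with its counting measure, $\|\mu\|$ is the total variation of a signed measure $\mu$, and $0^0=1$.

Let $X$ be a simple point process on $\R^d$ with a locally integrable intensity function $\lambda$ such that $\bar\lambda=\inf\lambda>0$. Its reduced Palm expectations satisfy the {\em Campbell--Mecke formula}
\[
\EE\sum_{x\in X}g(x,X\setminus\{x\})=\int\EE^{!x}[g(x,X)]\,\lambda(x)\,dx
\]
for measurable $g\ge0$. For a Poisson process $\EE^{!x}$ may be replaced by $\EE$, which is the {\em Mecke formula} \cite{LP17}.

Following \cite{L11}, $X$ is {\em intensity-reweighted moment stationary} if it has locally integrable product densities $\rho^{(n)}$ of all orders and the ratios $\rho^{(n)}(x_1,\dots,x_n)/\prod_i\lambda(x_i)$ are translation invariant. This holds if $X$ is an independent, location dependent thinning of a stationary process with such product densities.

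The {\em generating functional} of a signed measure $\mu$ on finite patterns is
\[
\hat\mu(v)=\int\prod_{x\in S}v(x)\,\mu(dS).
\]
Independent superposition corresponds to multiplication of these functionals. A Poisson process with intensity function $f$ gives the factor $\exp\int(v-1)f\,d\ell$. A single uniform point in a ball or sphere $E$ gives the average $\langle v\rangle_E$.

\section{Summary statistics}
\label{S:stats}

For $a\in\R^d$ and $t\ge0$, set
\[
W_{a,t}=\prod_{x\in X\cap B(a,t)}\Big(1-\frac{\bar\lambda}{\lambda(x)}\Big).
\]
Our standing assumption is the following.
\begin{itemize}
\item[(H)] For each $t$ there are numbers $V(t)>0$ and $U(t)$ such that $\EE W_{a,t}=V(t)$ for all $a$, and $\EE^{!a}W_{a,t}=U(t)$ for almost all $a$.
\end{itemize}
By right continuity in $t$, one exceptional null set serves for all $t$. Positivity of $V$ is no restriction for our purpose, since $V$ is non-increasing and we want to bound it from above.

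The functions $V$ and $U$ are the inhomogeneous versions of $1-F$ and $1-G$. We write
\[
\Ji(t)=U(t)/V(t),\qquad u(t)=-\log V(t).
\]
In \cite{L11}, $\Ji$ is introduced as a power series in $\bar\lambda$. It is then shown that, for intensity-reweighted moment stationary processes and under convergence conditions, the two expectations do not depend on $a$ and the series equals their ratio. The ratio is the quantity that is estimated in practice.

No convergence condition is needed for thinnings. Let $Y$ be stationary and $N(t)=\#(Y\cap B_t)$. Thin $Y$ independently, with location dependent retention probabilities whose infimum is $p>0$. Averaging over the thinning shows that (cf.\ \cite[Sec.~5.2]{L11})
\begin{equation}
\label{e:thin}
V(t)=\EE\,q^{N(t)},\qquad U(t)=\EE^{!0}q^{N(t)},\qquad q=1-p.
\end{equation}
The classical stationary case is $q=0$.

\section{Bounds on the empty space function}
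\label{S:bounds}

The function
\[
\psi(y)=(y-\bar\lambda)\log\frac{y}{y-\bar\lambda},\qquad y\ge\bar\lambda,
\]
increases from $\psi(\bar\lambda)=0$ to the limit $\bar\lambda$. We measure inhomogeneity by
\[
\Psi=\limsup_{R\to\infty}\ \sup_{z\in\R^d}\frac1{|B_R|}\int_{B(z,R)}\psi(\lambda(x))\,dx.
\]
It is positive as soon as, for some $\varepsilon>0$, the set $\{\lambda\ge\bar\lambda+\varepsilon\}$ has positive upper density. Finally, put
\[
\kappa(s)=\left(\frac{\omega\,d!\,s}{\alpha^d\,(1-2^{-\alpha})}\right)^{1/(d+1)}.
\]

\begin{thm}
\label{t:bound}
Assume {\rm(H)}, and suppose that $\Ji(t)\ge j>0$ for all large $t$. Then
\[
{\rm(a)}\quad\liminf_{t\to\infty}\frac{u(t)}{\log^2t}\ge\frac d{2\log2},
\qquad\quad
{\rm(b)}\quad\liminf_{t\to\infty}\frac{u(t)}{t^{\alpha}}\ge\kappa(j\Psi).
\]
\end{thm}

No moment conditions beyond the first, and no mixing conditions, are involved. The theorem rests on two inequalities between $U$ and $V$. Both use the fact that a ball contains one of almost half its radius that avoids the centre.

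\begin{prop}
Assume {\rm(H)}. For $0<s<t/2$ and $0<r<t$,
\begin{align}
\label{e:half}
\bar\lambda\,\big(|B_{t/2}|-|B_s|\big)\,U(t)&\le V(s),\\
\label{e:entropy}
\Psi\int_{B_r}U(t+\|x\|)\,dx&\le V(t)\,\Big[u(t)-u\Big(\frac{t-r}2\Big)\Big].
\end{align}
\end{prop}

\begin{proof}
Thin $X$ with retention probability $\bar\lambda/\lambda(x)$. In the thinned pattern, a given ball of radius $s$ is empty with probability $V(s)$, and the points $y$ without a neighbour within distance $t$ have intensity $\bar\lambda U(t)$. The shells $\{a:s<\|a-y\|<t/2\}$ around these points are disjoint and consist of centres of empty balls of radius $s$. Considering the points $y\in B_R$ gives
\[
\bar\lambda U(t)\,|B_R|\,(|B_{t/2}|-|B_s|)\le V(s)\,|B_{R+t}|,
\]
and (\ref{e:half}) follows as $R\to\infty$.

Next, write $W_{a,t}=W_{a,r}W'$, where $W'$ is the product over $B(a,t)\setminus B(a,r)$. This shell contains an open ball of radius $(t-r)/2$, so $\EE W'\le V((t-r)/2)$. Let $g(z)=z\log(1/z)$, with $g(0)=0$. Then
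\[
W'g(W_{a,r})=\sum_{x\in X\cap B(a,r)}g\Big(1-\frac{\bar\lambda}{\lambda(x)}\Big)\,W_{a,t}(X\setminus\{x\}).
\]
Now $\lambda\,g(1-\bar\lambda/\lambda)=\psi(\lambda)$ and $B(a,t)\subseteq B(x,t+\|x-a\|)$. The Campbell--Mecke formula therefore yields
\[
\int_{B_r}\psi(\lambda(a+x))\,U(t+\|x\|)\,dx\le\EE[W'g(W_{a,r})]\le V(t)\log\frac{\EE W'}{V(t)}.
\]
The last step is Jensen's inequality for the concave function $g$ under the probability measure $W'd\PP/\EE W'$. Average over $a\in B(z,R)$. As $\psi$ is bounded, the shift by $x$ changes the average of $\psi(\lambda(a))$ by $O(r/R)$, uniformly in $z$. This proves (\ref{e:entropy}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bound}]
Fix $\rho>2$. With $t=\rho s$, inequality (\ref{e:half}) gives $u(\rho s)\ge u(s)+d\log s-O(1)$. Hence $u(\rho^m)\ge\frac12dm^2\log\rho-O(m)$. Since $u$ is non-decreasing, the limit inferior in (a) is at least $d/(2\log\rho)$. Let $\rho\downarrow2$.

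For (b), we may suppose that $\gamma=\liminf u(t)/t^\alpha$ is finite. Fix $\gamma'>\gamma$ and $\varepsilon\in(0,1/4)$, and choose $\eta\in(0,\varepsilon)$ so small that
\begin{equation}
\label{e:eta}
\gamma-\gamma'(1-\eta)^\alpha<(\gamma-\gamma')(1-\varepsilon)^\alpha.
\end{equation}
Let $T\to\infty$ along a sequence with $u(T)/T^\alpha\to\gamma$, and let $t$ maximise the continuous function $u(t)-\gamma't^\alpha$ on $[(1-\varepsilon)T,T]$. By (\ref{e:eta}), the value at the left end point eventually exceeds all values on $[(1-\eta)T,T]$. So $t+r\le T$ for $r=\eta T$, and
\[
u(t+s)-u(t)\le\theta s\quad(0\le s\le r),\qquad\theta=\gamma'\alpha t^{\alpha-1}.
\]
Thus (\ref{e:entropy}) implies
\[
j\Psi\int_{B_r}e^{-\theta\|x\|}dx\le u(T)-u\big((\tfrac12-\varepsilon)T\big).
\]
As $\theta r\to\infty$, the integral is asymptotic to $\omega\,d!\,\theta^{-d}=\omega\,d!\,(\gamma'\alpha)^{-d}t^\alpha$. Division by $T^\alpha$ gives
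\[
j\Psi\,\omega\,d!\,(1-\varepsilon)^\alpha\le(\gamma'\alpha)^d\,\gamma\,\big[1-(\tfrac12-\varepsilon)^\alpha\big].
\]
Letting $\varepsilon\downarrow0$ and $\gamma'\downarrow\gamma$ completes the proof.
\end{proof}

\section{Extremal examples}
\label{S:ex}

\begin{thm}
\label{t:ex}
Let $\lambda$ be a measurable function on $\R^d$ with $\bar\lambda>0$ and $\lambda^*=\sup\lambda<\infty$. There is a simple, stationary, isotropic and mixing point process $Y$ of intensity $\lambda^*$, with locally integrable product densities of all orders, whose thinning $X$ with retention probability $\lambda/\lambda^*$ satisfies $\Ji(t)=1$ for all $t\ge0$ and, as $t\to\infty$,
\[
u(t)\sim
\begin{cases}
\dfrac{d}{2\log2}\,\log^2t&\text{if $\lambda$ is constant},\\[2ex]
\kappa(\psi(\lambda^*))\,t^\alpha&\text{otherwise}.
\end{cases}
\]
\end{thm}

The process $X$ has intensity function $\lambda$ and is intensity-reweighted moment stationary. Hence Theorem~\ref{t:bound}(a) is sharp, and the exponent in (b) is sharp for every bounded $\lambda$ with $\Psi>0$. For $j=1$, the constant in (b) is sharp whenever $\Psi=\psi(\lambda^*)$. This is so if $\lambda$ comes uniformly close to $\lambda^*$ on arbitrarily large balls, as a logistic trend does.

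The two theorems also show that a flat $J$-function can be destroyed by the slightest thinning.

\begin{cor}
There is a stationary, mixing point process with $J\equiv1$ such that every independent thinning whose retention probability has its infimum in $(0,1)$ satisfies $\liminf_{t\to\infty}\Ji(t)=0$.
\end{cor}

\begin{proof}
Take $Y$ from Theorem~\ref{t:ex} with $\lambda$ constant. By (\ref{e:thin}), only the infimum of the retention probability matters. We may therefore take this probability to be one outside a ball, so that $\Psi>0$. Since $V(t)\ge\PP(N(t)=0)$, we have $u(t)=O(\log^2t)$. Theorem~\ref{t:bound}(b) then rules out every $j>0$.
\end{proof}

The rest of this section proves Theorem~\ref{t:ex}. By scaling we assume $\lambda^*=1$, and we put $p=\bar\lambda$ and $q=1-p$. As in \cite{BS84}, we modify a Poisson process inside disjoint cells. We first arrange the cells so that $U=V$ becomes a linear equation for their contents, and then solve this equation with cells that contain large holes.

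\subsection{Patches}

\begin{defn}
A {\em patch} on $B=B_R$, $R\ge1$, is a finite signed measure $\mu$ on the finite subsets of $B$ for which $\#S$ is integrable. Its {\em discrepancy} is
\[
D_\mu(t)=\int\!\!\int_Bq^{\#((S\setminus\{a\})\cap B(a,t))}\,e^{-p|B(a,t)\setminus B|}\,(S-\ell)(da)\,\mu(dS).
\]
It is {\em neutral} if the signed measure
\[
m_\mu(da)=\int q^{\#(S\setminus\{a\})}\,(S-\ell)(da)\,\mu(dS)
\]
on $B$ vanishes. It is {\em admissible} if it is neutral, non-negative, rotation invariant, and absolutely continuous with respect to the unit rate Poisson law on $B$.
\end{defn}

For $t\ge2R$ we have $D_\mu(t)=e^{-p(|B_t|-|B|)}m_\mu(B)$. To {\em pad} a patch is to place it inside a larger ball and fill the remainder with an independent unit rate Poisson process. By the Mecke formula, padding leaves $D_\mu$ unchanged. It translates $m_\mu$ along with the patch and multiplies it by a constant in $(0,1]$.

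We shall use the following rule. Suppose that $\hat\mu$ is a product of a Poisson factor with intensity function $f$ and of factors $\int v\,d\sigma_i+{\rm const}$. Put $v_{a,t}=1-p1_{B(a,t)}$. Then $D_\mu(t)$ is the integral over $a\in B$ of $e^{-p|B(a,t)\setminus B|}$ with respect to
\begin{equation}
\label{e:rule}
\sum_i\hat\mu_{(i)}(v_{a,t})\,\sigma_i(da)+(f(a)-1)\,\hat\mu(v_{a,t})\,da,
\end{equation}
where $\hat\mu_{(i)}$ is the product without its $i$-th factor. Replacing $v_{a,t}$ by the constant $q$ gives $m_\mu$. In particular, the product is neutral if two of its factors vanish at $v\equiv q$. The unit rate Poisson law is neutral and has zero discrepancy.

For a non-negative patch, set
\[
V_\mu(t)=\int\!\!\int_{\|a\|\le R-t}q^{\#(S\cap B(a,t))}\,da\,\mu(dS).
\]
Padding does not decrease $V_\mu$.

\begin{lem}
\label{l:glue}
Let $\mu_i$ be countably many admissible patches on balls $B_{R_i}$, such that $\sum_iD_{\mu_i}\equiv0$ and
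\begin{equation}
\label{e:mom}
\sum_iR_i^d\int(1+\#S)^m\,\mu_i(dS)<\infty\qquad(m=1,2,\dots).
\end{equation}
Then there is a simple, stationary, isotropic, mixing process $Y$ of unit intensity, with locally integrable product densities of all orders, for which the functions (\ref{e:thin}) satisfy $U=V\ge\varepsilon\sum_iV_{\mu_i}$ for some $\varepsilon>0$.
\end{lem}

\begin{proof}
Discard zero patches. Put $\pi_i=\varepsilon\|\mu_i\|$, with $\varepsilon$ so small that $\sum_i\pi_i|B_{4R_i}|\le1/e$. The equations
\[
\gamma_i=\pi_i\exp\sum_{j:R_j\ge R_i}\gamma_j|B_{4R_j}|
\]
have a solution with $\pi_i\le\gamma_i\le e\pi_i$, found by monotone iteration from $\gamma=\pi$.

We use a thinning of Mat\'ern type \cite{M86}. Take independent Poisson processes of germs, type $i$ having rate $\gamma_i$. Delete a germ of type $i$ if another germ, of a type $j$ with $R_j\ge R_i$, lies within distance $4R_j$. The survivors of type $i$ have intensity $\pi_i$, and survivors of types $i$ and $j$ are more than $4\max(R_i,R_j)$ apart. The {\em cell} of a survivor of type $i$ is the ball of radius $R_i$ around it. Fill this cell with an independent sample from $\mu_i/\|\mu_i\|$, and the complement of all cells with a unit rate Poisson process.

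The resulting process $Y$ is simple, stationary and isotropic. It is mixing because it is a translation equivariant function of an independently marked Poisson process. Its count in a bounded set is dominated by a compound Poisson variable, all of whose moments are finite by (\ref{e:mom}). Given the germs, its local laws are absolutely continuous with respect to the Poisson law. Hence product densities of all orders exist.

Let $\lambda_Y$ be the intensity of $Y$. The stationary signed random measure
\[
Z_t(da)=q^{\#((Y\setminus\{a\})\cap B(a,t))}\,(Y-\ell)(da)
\]
has intensity $\lambda_YU(t)-V(t)$. Condition on the germs. Outside the cells, the mean of $Z_t$ vanishes by the Mecke formula. The mean mass of a cell of type $i$ is $D_{\mu_i}(t)/\|\mu_i\|$. For $t\le2R_i$ this holds because a ball of radius $t$ centred in the cell meets no other cell. For $t>2R_i$ every such ball covers the cell, so the mean mass is the integral of a bounded function against $m_{\mu_i}=0$, and $D_{\mu_i}(t)=0$ as well.

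Campbell's theorem now gives $\lambda_YU(t)-V(t)=\varepsilon\sum_iD_{\mu_i}(t)=0$. Taking $t=0$ shows that $\lambda_Y=1$. The lower bound on $V$ follows by counting only balls that lie inside a cell.
\end{proof}

\subsection{Two corrections}

The first correction makes a patch neutral.

\begin{lem}
\label{l:neutral}
Let $\mu$ be a rotation invariant patch on $B_R$. Translate it by a uniform point of $B_R$ and pad it to $B_{2R}$, obtaining $\tilde\mu$. Then $\tilde\mu+\zeta$ is neutral for some non-negative multiple $\zeta$ of a Poisson law on $B_{2R}$ with a rotation invariant intensity function bounded by $2$. The patch $\zeta$ depends only on $R$ and $m_\mu$, and, with constants depending only on $d$,
\[
\|\zeta\|=O\big(\|m_\mu\|e^{2|B_{2R}|}\big),\qquad
D_\zeta'(t)=O\big(\|m_\mu\|e^{3|B_{2R}|}\,t^{d-1}e^{-p|B_t|}\big).
\]
\end{lem}

\begin{proof}
The measure $m_{\tilde\mu}$ has a density $g$ with $|g|\le z=\|m_\mu\|/|B_R|$. If $z=0$, take $\zeta=0$. Otherwise let $P$ be the Poisson law on $B_{2R}$ with intensity function $f=1-g/z$. By (\ref{e:rule}), $m_P=e^{-p\int f}(f-1)\ell$, so $\zeta=ze^{p\int f}P$ has $m_\zeta=-m_{\tilde\mu}$. If $f$ is extended by $1$ outside $B_{2R}$, then
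\[
D_P(t)=\int_{B_{2R}}(f(a)-1)\exp\Big[-p\int_{B(a,t)}f\,d\ell\Big]da,
\]
and differentiation gives the stated bound.
\end{proof}

The second correction removes any sufficiently regular discrepancy of bounded range. For $t_0\ge2$, let ${\cal L}(t_0)$ be the Banach space of functions of $t\ge0$ that vanish on $[t_0,\infty)$ and are Lipschitz in the variable $|B_t|$, normed by the Lipschitz constant.

\begin{lem}
\label{l:short}
Every function in ${\cal L}(t_0)$ is the discrepancy of an admissible patch that has a bounded density with respect to the unit rate Poisson law.
\end{lem}

\begin{proof}
Put $R=5t_0/8$. Let $o$ be uniform in $B_{t_0/8}$, and write $x=o+z/2$, $y=o-z/2$. For $\beta\in L^\infty[0,t_0]$ and $0\le\eta<1$, define a neutral, rotation invariant patch on $B_R$ by
\[
\hat\mu(v)=\exp\Big[(1-\eta)\int_{B_R}(v-1)\,d\ell\Big]\int_{B_{t_0}}\beta(\|z\|)\,\EE\big[(v(x)-q)(v(y)-q)\big]\,dz.
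\]
Let $w(a,t)=e^{p\eta|B(a,t)\cap B_R|}$. By (\ref{e:rule}),
\begin{align*}
e^{p|B_t|}D_\mu(t)=\int_{B_{t_0}}\beta(\|z\|)\,\EE\Big[&p\,1\{t<\|z\|\}\,\big(w(x,t)+w(y,t)\big)\\
&-\eta p^2\int_{B_R}1\{x,y\notin B(a,t)\}\,w(a,t)\,da\Big]dz.
\end{align*}
This vanishes for $t\ge t_0$, because
\[
\min(\|a-x\|,\|a-y\|)^2\le\|a-o\|^2+\|z\|^2/4\le13t_0^2/16.
\]

For $\eta=0$ the right hand side equals $2p\int_{t<\|z\|\le t_0}\beta(\|z\|)\,dz$, which defines an isomorphism from $L^\infty[0,t_0]$ onto ${\cal L}(t_0)$. The function $w-1$ and its Lipschitz constant in $|B_t|$ are $O(\eta)$. Moreover, the set of $a$ for which the indicator changes between $t$ and $t'>t$ has volume at most $2(|B_{t'}|-|B_t|)$. So the operator changes by $O(\eta)$ in norm, and is still an isomorphism for some $\eta>0$.

Multiplication by $e^{p|B_t|}$ is a bijection of ${\cal L}(t_0)$, so any required $D_\mu$ can be obtained. The density of $\mu$ with respect to the unit rate Poisson law is $O((1+\#S)^2(1-\eta)^{\#S})$, hence bounded. Adding a large multiple of that law makes the patch non-negative.
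\end{proof}

\subsection{Patches with a hole}

The idea is to put a tight clump at the centre of a hole of radius $T$, surrounded by a dense wall. For $t$ a little below $T$, the hole contributes to $U(t)$ in proportion to the size of the clump, and to $V(t)$ in proportion to $(T-t)^d$. If $T$ has a suitable exponential density, the two contributions cancel.

Put
\[
\begin{array}{lll}
\phi(t)=Ct^\alpha,&C_*=\kappa(q\log(1/q))&\text{if }q>0,\\[0.5ex]
\phi(t)=C\log^2t,&C_*=d/(2\log2)&\text{if }q=0,
\end{array}
\]
where $C>C_*$ is fixed. Note that $q\log(1/q)=\psi(1)$. For large integers $n$, define a radius $T_n$, a clump size $k$ and a weight $b$ as follows, writing $\theta=\phi'(T_n)$.
\begin{itemize}
\item If $q>0$, take $k=n$ and $b=q$, and determine $T_n$ by $\omega\,d!\,\theta^{-d}=(2n+1)/(2q)$.
\item If $q=0$, take $k=0$, $T_n=e^{\sqrt n}$ and $b=\theta^d/(\omega\,d!)$.
\end{itemize}
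With $A=q+b$, in both cases
\begin{equation}
\label{e:balance}
2k+1=A\,\omega\,d!\,\theta^{-d}.
\end{equation}
The product $\theta T_n$ is of order $n$ in the first case and $\sqrt n$ in the second. In both, $\phi(T_n)$ is of order $n$, and for large $n$,
\[
T_n\le e^{\sqrt n},\qquad q\le b\le1,\qquad 1\le AT_n^d=O(n^{d+1}).
\]
From now on $n\ge n_0$, with $n_0$ large. Implied constants, and a constant $c>0$ that may change from line to line, do not depend on $n$, $t$ or $T$.

We can fix $\delta\in(0,1/8)$ so that, with $h=\frac12+\delta$ and $I_n=[(1-2\delta)T_n,(1+2\delta)T_n]$,
\begin{equation}
\label{e:gap}
q^{-k}T^de^{-\phi(T)}\le e^{-c\sqrt n}e^{-\phi(hT)}\le e^{-cn}\qquad(T\in I_n).
\end{equation}
This is where $C>C_*$ is used. Indeed, for $q>0$,
\begin{align*}
k\log(1/q)&\le(C_*/C)^{d+1}(1-2^{-\alpha})\,\phi(T_n),\\
\phi(T)-\phi(hT)&\ge(1-2\delta)(1-h^\alpha)\,\phi(T_n),
\end{align*}
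and the second coefficient exceeds the first for small $\delta$. For $q=0$, we have $\phi(T)-\phi(hT)=2C\log(1/h)\log T-O(1)$, and $2C\log(1/h)>d$ for small $\delta$.

Let $L_n$ be the tangent to $\phi$ at $T_n$. Fix a smooth function $\chi$ with values in $[0,1]$, supported in $[1-2\delta,1+2\delta]$ and equal to one on $[1-\delta,1+\delta]$. The hole radii will have density
\[
\nu_n(T)=\chi(T/T_n)\,e^{-L_n(T)}.
\]
The function $\phi$ is concave on $[3,\infty)$, the quantity $-T^2\phi''(T)$ is of order $\theta T_n$ on $I_n$, and $T_{n+1}/T_n-1=O(1/(\theta T_n))$. Consequently
\begin{equation}
\label{e:nu}
\begin{array}{ll}
\nu_n\le e^{-\phi},\quad|\nu_n-e^{-L_n}|\le e^{-c\sqrt n}e^{-\phi}&\text{on }[3,\infty),\\[0.5ex]
\nu_n\ge e^{-\phi}/3&\text{on }[T_n,T_{n+1}].
\end{array}
\end{equation}

Put $\eta=e^{-2\sqrt n}$ and $\epsilon_n=\exp(-e^{(d+1)\sqrt n})$, and define $M=e^{O(\sqrt n)}$ by $\exp(-pM|B_{\eta/2}|)=\epsilon_n$. Note that $\epsilon_n\exp[O(n+T_n^d)]\to0$. For $T\in I_n$, define patches $\mu^\pm_{n,T}$ on $B_{4T}$ by
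\begin{align*}
\hat\mu^+_{n,T}(v)&=(v(0)+b)\,(\langle v\rangle_{\partial B_T}+q)\,H(v),\\
\hat\mu^-_{n,T}(v)&=(v(0)-q)\,(\langle v\rangle_{\partial B_T}-q)\,H(v),\\
H(v)&=q^{-k}\langle v\rangle_{B_{\eta T}}^k\exp\Big[MT^{-d}\int_{B_{4T}\setminus B_T}(v-1)\,d\ell\Big].
\end{align*}
The pattern thus consists of a clump of $k$ points, a Poisson wall, possibly a point at the origin, and possibly a point on $\partial B_T$. Expanding the first two factors shows that $|\mu^-_{n,T}|\le\mu^+_{n,T}$. The patch $\mu^+_{n,T}$ provides the holes. The patch $\mu^-_{n,T}$ is neutral and will make the cancellation exact.

For a measurable function $f$ supported in $I_n$, write
\[
D_n^\pm[f](t)=\int f(T)\,D_{\mu^\pm_{n,T}}(t)\,dT.
\]
Fix $t_1\ge3$ such that $t^{d+1}e^{-\phi(t)}$ decreases on $[t_1,\infty)$.

\begin{lem}
\label{l:est}
Let $|f|\le e^{-\phi}1_{I_n}$. Then $D^\pm_n[f]$ is locally Lipschitz, with derivative $O(e^{-cn}t^{d-1})$. Moreover, for almost all $t\ge t_1$,
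\[
D_n^+[\nu_n]'(t)=O(r_n(t)),\qquad D_n^-[f]'(t)=-pf(t)+O(r_n(t)),
\]
where
\[
r_n(t)=e^{-c\sqrt n}\Big(e^{-\phi(t)}\,1\{t\le2T_n\}+t^{d-1}e^{-p|B_t|}\Big).
\]
All bounds are uniform in $f$.
\end{lem}

\begin{proof}
{\em A crude bound.} Let $D_E$ be the part of $D_{\mu^\pm_{n,T}}$ that comes from centres $a$ in a set $E\subseteq B_{4T}$. Let $\bar w(t)$ be the supremum over $E$ of the wall factor at $v_{a,t}$ times $e^{-p|B(a,t)\setminus B_{4T}|}$. We claim that for $t<t'$,
\begin{equation}
\label{e:crude}
|D_E(t')-D_E(t)|\le q^{-k}e^{O(\sqrt n)}\,\bar w(t)\,\big(|B_{t'}|-|B_t|+1\{t<T\le t'\}\big).
\end{equation}
By (\ref{e:rule}), $q^kD_E$ is a signed sum of $k+4$ integrals over $a$, against measures of mass $e^{O(\sqrt n)}$. Each integrand is a product of non-negative factors that decrease in $t$. At most two factors exceed $1$, and none exceeds $2$.

The decrease of a factor is at most the mean number of the corresponding points in $B(a,t')\setminus B(a,t)$. For the exponential factors, the same is true of the relative decrease. The clump, the wall and $\ell$ have densities bounded by $e^{O(\sqrt n)}$. If either $a$ or the point in the shell comes from one of these, Fubini's theorem gives the volume term in (\ref{e:crude}). The only other pair consists of the origin and the point on $\partial B_T$, and it gives the indicator. This proves the claim.

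Taking $\bar w\le1$ and using (\ref{e:gap}) proves the first assertion of the lemma.

\smallskip\noindent
{\em Balls that reach into the wall.} Let $t\ge t_1$, so that $t\ge2\eta T$. If $a\in B_{4T}$ and $\|a\|+t\ge(1+\eta)T$, then the intersection of $B(a,t)$ with the wall contains an open ball of diameter $\eta T$. The wall factor is then at most $\epsilon_n$. This applies to all $a$ if $t\ge2T_n$, and to all $a$ with $\|a\|\ge T$ in any case. For these centres $\bar w(t)\le\epsilon_ne^{|B_{4T}|-p|B_t|}\le e^{-p|B_t|}$. By (\ref{e:gap}) and (\ref{e:crude}), they contribute $O(r_n(t))$ to either derivative.

\smallskip\noindent
{\em The remaining balls.} Let $t_1\le t<2T_n$ and $\|a\|<T$. Then $B(a,t)\subseteq B_{4T}$. By scaling, these centres contribute
\[
P^\pm(s)-T^dQ^\pm(s),\qquad s=t/T,
\]
to $D_{\mu^\pm_{n,T}}(t)$. Here $P^\pm$ comes from the origin and the clump, and $Q^\pm$ from $\ell$. These four functions do not depend on $T$, are non-negative and non-increasing, and $Q^\pm=O(q^{-k})$.

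As $s\ge2\eta$, a ball centred in $B_{\eta T}$ covers $B_{\eta T}$. Hence
\begin{equation}
\label{e:P}
\begin{aligned}
P^-(s)&=p\,1\{s<1\},\\
P^+(s)&=(1+q)(2k+1)\,1\{s<1\}+O\big(n\,1\{|s-1|\le\eta\}+n\epsilon_n\big).
\end{aligned}
\end{equation}
If $s\ge h$, every ball with $\|a\|+t<(1+\eta)T$ covers $B_{\eta T}$ too, since $\eta\le\delta$. Hence, for $s\ge h$,
\begin{equation}
\label{e:Q}
\begin{aligned}
Q^-(s)&=O(q^{-k}\epsilon_n),\\
Q^+(s)&=(1+q)A\omega(1-s)_+^d+O\big(A\eta\,1\{s\le1+\eta\}+q^{-k}\epsilon_n\big).
\end{aligned}
\end{equation}
For $s\le h$ we use instead that, by (\ref{e:gap}) and the monotonicity of $te^{-\phi(t)}$,
\begin{equation}
\label{e:small}
\frac Tt\,q^{-k}T^de^{-\phi(T)}=O\big(e^{-c\sqrt n}e^{-\phi(t)}\big)\qquad(t_1\le t\le hT).
\end{equation}
All terms below that carry a factor $\epsilon_n$ are $O(r_n(t))$, because $\phi(2T_n)=O(n)$.

\smallskip\noindent
{\em The patch $\mu^-$.} By (\ref{e:P}), $P^-$ contributes exactly $-pf(t)$ to the derivative. Writing $Q^-$ as a mixture of step functions shows that its contribution is at most
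\[
\int\frac1s\Big(\frac ts\Big)^d\,|f(t/s)|\;|dQ^-(s)|
\]
in absolute value. The range $s\le h$ gives $O(r_n(t))$ by (\ref{e:small}), and the range $s>h$ does so by (\ref{e:Q}).

\smallskip\noindent
{\em The patch $\mu^+$.} The leading terms in (\ref{e:P}) and (\ref{e:Q}), used for all $s$, give
\[
(1+q)\int_t^\infty\nu_n(T)\,\big[2k+1-A\omega(T-t)^d\big]\,dT.
\]
By (\ref{e:balance}), this integral vanishes if $\nu_n$ is replaced by $e^{-L_n}$. We may therefore replace $\nu_n$ by $\nu_n-e^{-L_n}$. Since $\int_t^\infty T^{d-1}e^{-\phi(T)}dT\le t^de^{-\phi(t)}$, it follows from (\ref{e:nu}) that the derivative is
\[
O\big(e^{-c\sqrt n}(n+At^d)\,e^{-\phi(t)}\big)=O(r_n(t)).
\]

The two remainders have the form $\int T^i\nu_n(T)\,g(t/T)\,dT$, with $i\in\{0,d\}$ and $g$ bounded. Substituting $T=tz$ shows that the derivative of such an integral is
\[
\frac1t\int\big(T^{i+1}\nu_n(T)\big)'\,g(t/T)\,dT=O\Big(\frac nt\int_{I_n}T^ie^{-\phi(T)}\,|g(t/T)|\,dT\Big).
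\]
On $s\le h$, the remainder of $P^+$ is zero, while that of $Q^+$ is $O(q^{-k})$ and (\ref{e:small}) applies. On $h\le s\le1+\eta$, the radius $t$ is of order $T_n$ and $\phi(t)\le\phi(T)+1$. There the terms involving $\eta$ in (\ref{e:P}) and (\ref{e:Q}) give $O(n^{d+2}\eta\,e^{-\phi(t)})=O(r_n(t))$. All other terms carry a factor $\epsilon_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:ex}}

Keep $C>C_*$ fixed, and let $t_0\ge\max(t_1,T_{n_0})$. For a measurable function $\beta$ supported in $[t_0,\infty)$, put $\|\beta\|_\phi=\operatorname{ess\,sup}e^\phi|\beta|$ and $\beta_n=\beta1_{[T_n,T_{n+1})}$. Pad the patches $\mu^\pm_{n,T}$ concentrically to $B_{5T_n}$ and define
\[
\mu_n=\int\big(\nu_n(T)\,\mu^+_{n,T}+\beta_n(T)\,\mu^-_{n,T}\big)\,dT.
\]
If $\|\beta\|_\phi\le1/6$, then $|\beta_n|\le\nu_n/2$ by (\ref{e:nu}), so
\begin{equation}
\label{e:pos}
\frac12\int\nu_n(T)\,\mu^+_{n,T}\,dT\le\mu_n\le\frac32\int\nu_n(T)\,\mu^+_{n,T}\,dT.
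\end{equation}

Since $\mu^-_{n,T}$ is neutral, $m_{\mu_n}$ does not depend on $\beta$. At $v\equiv q$ the wall factor is at most $\epsilon_n$, so $\|m_{\mu_n}\|=O(\epsilon_n)$ by (\ref{e:rule}) and (\ref{e:gap}). Lemma~\ref{l:neutral} thus provides neutral patches $\tilde\mu_n+\zeta_n$ in which $\zeta_n$ does not depend on $\beta$ and
\[
\|\zeta_n\|=O(e^{-n}),\qquad D'_{\zeta_n}(t)=O\big(e^{-n}t^{d-1}e^{-p|B_t|}\big).
\]

Under (\ref{e:pos}) these patches are admissible. Indeed, after the random translation and the integration over $T$, the central point and the point on the sphere have a joint density. Given the translation and $T$, the other points form binomial or Poisson processes with densities. Moreover, by (\ref{e:gap}), for each fixed $m$ the $n$-th term in (\ref{e:mom}) is at most $e^{-cn+O(\sqrt n)}$. Hence (\ref{e:mom}) holds.

Next we choose $\beta$. The total discrepancy is
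\[
D=\sum_{n\ge n_0}\big(D^+_n[\nu_n]+D_{\zeta_n}\big)+\sum_{n\ge n_0}D_n^-[\beta_n].
\]
By Lemma~\ref{l:est}, it may be differentiated term by term, and $D'(t)=O(t^{d-1})$. Also, $r(t)=\sum_nr_n(t)=o(e^{-\phi(t)})$ as $t\to\infty$. Almost everywhere on $[t_0,\infty)$,
\[
D'=g-p\beta+{\cal K}\beta,
\]
where $g=O(r)$ does not depend on $\beta$, and ${\cal K}$ is linear with ${\cal K}\beta=O(r\|\beta\|_\phi)$. The implied constants do not depend on $t_0$. Choose $t_0$ so large that, on $[t_0,\infty)$, both $\|g\|_\phi$ and the operator norm of ${\cal K}$ are at most $p/24$. Then $\beta=(p-{\cal K})^{-1}g$ satisfies $\|\beta\|_\phi\le1/6$ and makes $D$ constant on $[t_0,\infty)$.

The discrepancy of each patch tends to zero at infinity, and the series for $D$ converges uniformly by (\ref{e:mom}). The constant is therefore zero, so $D\in{\cal L}(t_0)$. Lemma~\ref{l:short} supplies one more admissible patch, with discrepancy $-D$. The resulting family satisfies all conditions of Lemma~\ref{l:glue}.

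To estimate its holes, let $t$ be large, $T\in[t+1,t+2]\cap[T_n,T_{n+1})$ and $\|a\|<1$. The ball $B(a,t)$ covers $B_{\eta T}$ and lies in the interior of $B_T$, so $\hat\mu^+_{n,T}(v_{a,t})=(1+q)A\ge T^{-d}$. By (\ref{e:nu}) and (\ref{e:pos}),
\begin{equation}
\label{e:lower}
\sum_nV_{\tilde\mu_n}(t)\ge c\,t^{-d}e^{-\phi(t+2)}=e^{-(1+o(1))\phi(t)}.
\end{equation}

Finally, carry out this construction for each member of a sequence $C_m\downarrow C_*$. Multiply the $m$-th family by a positive number so small that its sum (\ref{e:mom}) with exponent $m$ is at most $2^{-m}$. The union of these families again satisfies the conditions of Lemma~\ref{l:glue}, which yields a process $Y$ with $U=V$. By (\ref{e:thin}), its thinning $X$ has $\Ji\equiv1$.

By (\ref{e:lower}), the limit superior of $u(t)/\log^2t$ (if $q=0$) or of $u(t)/t^\alpha$ (if $q>0$) is at most $C_m$ for every $m$, hence at most $C_*$. For $q=0$, Theorem~\ref{t:bound}(a) gives the matching lower bound. For $q>0$, apply Theorem~\ref{t:bound}(b) to the thinning of $Y$ with retention probability $p$ on $B_1$ and $1$ elsewhere. It has the same $U$ and $V$ as $X$, and $\Psi=\psi(1)$. \hfill$\square$

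\section{Summary and extensions}

We showed that, under (H), a $J$-function that stays away from zero forces $1-F$ to decay at least at a log-normal rate, and at least at a stretched exponential rate with exponent $d/(d+1)$ when $\Psi>0$. Both rates are attained, in every dimension, by thinnings of isotropic mixing processes for which $\Ji$ is exactly one.

Two questions remain. When $0<\Psi<\psi(\lambda^*)$, as for a continuous non-constant periodic intensity function, we have located the best constant for $\Ji\equiv1$ only between $\kappa(\Psi)$ and $\kappa(\psi(\lambda^*))$. Furthermore, each of our examples is tuned to one value of $\bar\lambda$. One may instead require that all coefficients $J_n$ of the power series in \cite{L11} vanish, which includes the requirement that the inhomogeneous $K$-function be that of a Poisson process. We do not know whether the exponent $d/(d+1)$ can then still be attained.

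\begin{thebibliography}{9}

\bibitem{BS84}
A.J. Baddeley and B.W. Silverman. A cautionary example on the use of second-order methods for analyzing point patterns. {\em Biometrics}, 40:1089--1093, 1984.

\bibitem{BB97}
T. Bedford and J. van den Berg. A remark on the Van Lieshout and Baddeley $J$-function for point processes. {\em Advances in Applied Probability}, 29:19--25, 1997.

\bibitem{CL15}
O. Cronie and M.N.M. van Lieshout. A $J$-function for inhomogeneous spatio-temporal point processes. {\em Scandinavian Journal of Statistics}, 42:562--579, 2015.

\bibitem{CL16}
O. Cronie and M.N.M. van Lieshout. Summary statistics for inhomogeneous marked point processes. {\em Annals of the Institute of Statistical Mathematics}, 68:905--928, 2016.

\bibitem{LP17}
G. Last and M. Penrose. {\em Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{L11}
M.N.M. van Lieshout. A $J$-function for inhomogeneous point processes. {\em Statistica Neerlandica}, 65:183--201, 2011. Numbering as in arXiv:1008.4504.

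\bibitem{LB96}
M.N.M. van Lieshout and A.J. Baddeley. A nonparametric measure of spatial interaction in point patterns. {\em Statistica Neerlandica}, 50:344--361, 1996.

\bibitem{M86}
B. Mat\'ern. {\em Spatial Variation}, second edition. Springer, 1986.

\bibitem{SS14}
K. Stucki and D. Schuhmacher. Bounds for the probability generating functional of a Gibbs point process. {\em Advances in Applied Probability}, 46:21--34, 2014.

\end{thebibliography}

\end{document}
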